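# A SHORT PROOF OF POLYNOMIAL TIME INFERENCE OF REGULAR PATTERNS WITH TWO KINDS OF VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *regular pattern* is a string of constants and pairwise distinct variables, each variable being either *erasing* or *nonerasing*. Uemura proved that, over three or more constants, the languages of these patterns are polynomial time inferable from positive examples. His proof rests on the equivalence of semantic and syntactic containment. We obtain the learning theorem without that equivalence, by padding a string so that a given subsequence occurs in it only once. We also give a short independent proof of the equivalence itself.

**1 Introduction.** A pattern generates the strings obtained by filling in its variables, where only erasing variables may be filled with the empty string. Angluin[1] studied nonerasing patterns in the learning model of Gold[3]. Shinohara[7, 8] gave polynomial time learners for regular patterns whose variables are all erasing or all nonerasing. Uemura[9] allowed both kinds in one pattern. Assuming at least three constants, he proved an equivalence theorem for containment ([9], Theorem 3.3) and deduced his main result, polynomial time inferability ([9], Theorem 4.5). We prove both under the same assumption.

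The essential task of the learner is to find a minimal language containing a sample. In [9], minimality is verified through the equivalence theorem. That theorem uses canonical forms, a lemma on erasing variables, and a lemma on nonerasing variables for whose proof the reader is referred to Sato, Mukouchi and Zheng[6]. None of these is needed for learning. Once the constants of a pattern form a maximal common subsequence of the sample, every smaller competitor has the same constants, and the two languages can be compared one gap at a time. A single padded string proves both facts (Lemma 2.1). Sections 2 and 4 thus contain the whole proof of the learning theorem.

Section 3, which is not used in Section 4, proves the equivalence theorem. One lemma treats both kinds of variables, without canonical forms. Its only combinatorial step is to read one letter of a string in two ways.

Several ingredients are borrowed. The minimization procedure is that of Uemura[9], which follows Shinohara[7], and the convergence argument is Angluin's[1, 2]. As I recall it, Shinohara's treatment of the purely erasing case also compares patterns with equal constant parts by padding with a third letter. Lemma 2.1 should be regarded as a version of that idea which keeps track of lengths. In Section 3, the induction on variables and the splicing of instances for three letters come from Sato et al.[6] and Uemura[9]; see also Mukouchi[5] for nonerasing containment. The contribution here is the shorter route to the two theorems.

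**2 Regular patterns and their gaps.** Throughout, $\Sigma$ is a fixed finite set of constants, also called letters, with $\sharp\Sigma\ge 3$. The empty string is $\varepsilon$.

**2.1 Patterns and languages.** Let $Y$ and $Z$ be countably infinite sets of *erasing* and *nonerasing* variables, disjoint from each other and from $\Sigma$. A *pattern* is a string over $\Sigma\cup Y\cup Z$. It is *regular* if no variable is repeated. A *substitution* is a homomorphism of patterns that fixes the constants and sends no variable of $Z$ into $Y^*$. Write $p\preceq q$ if some substitution sends $q$ to $p$, and put
$$L(q)=\{w\in\Sigma^*\mid w\preceq q\}.$$
The languages of regular patterns form the class $\mathcal{RPL}$.

Let $\Sigma^{\ge k}$ be the set of constant strings of length at least $k$. A *gap* is one of the sets $\{\varepsilon\},\Sigma^{\ge0},\Sigma^{\ge1},\dots$. Membership in a gap depends only on length.

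Write a regular pattern as $p=\alpha_0a_1\alpha_1\cdots a_n\alpha_n$, where the $a_i$ are constants and the $\alpha_i$ are possibly empty strings of variables. Put $c(p)=a_1\cdots a_n$ and $G_i(p)=L(\alpha_i)$. If $\alpha_i$ is empty, then $G_i(p)=\{\varepsilon\}$. Otherwise $G_i(p)=\Sigma^{\ge k}$, where $k$ counts the nonerasing variables of $\alpha_i$. Since no variable is repeated,
$$L(p)=G_0(p)\,a_1\,G_1(p)\cdots a_n\,G_n(p).\tag{1}$$
Conversely, every such product of gaps and constants comes from a regular pattern. Using fresh variables, write nothing for $\{\varepsilon\}$, one erasing variable for $\Sigma^{\ge0}$, and $k$ nonerasing variables for $\Sigma^{\ge k}$ when $k\ge1$.

**2.2 Comparison of gaps.** Write $s\le w$ if $s$ is a subsequence of $w$, not necessarily contiguous. By (1), $w\in L(p)$ implies $c(p)\le w$.

The *left scan* for $s$ reads $w$ from left to right. It waits for the successive letters of $s$ and marks each at the first opportunity. The *right scan* is its mirror image. If $s\le w$, both scans succeed, and by induction they place each letter of $s$ at its earliest and its latest possible position, respectively. Hence, if they mark the same positions, $s$ has only one occurrence as a subsequence of $w$.

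**Lemma 2.1.** Let $p$ and $q$ be regular patterns with $L(p)\subseteq L(q)$. Then $c(q)\le c(p)$. If moreover $c(q)=c(p)$, then $G_i(p)\subseteq G_i(q)$ for every $i$.

**Proof.** Run both scans for $c(q)$ on $c(p)=a_1\cdots a_n$. Number the places before, between and after these letters $0,\dots,n$. At place $i$ each scan is waiting for at most one letter, so there is a letter $b_i$ for which neither is waiting. Take arbitrary $g_i\in G_i(p)$, and put
$$w=b_0^{|g_0|}\,a_1\,b_1^{|g_1|}\cdots a_n\,b_n^{|g_n|}\ \in\ L(p)\subseteq L(q).$$
On $w$, both scans pass over all the padding and mark the same $a_i$ as before. They succeed because $w\in L(q)$. Hence $c(q)\le c(p)$.

If $c(q)=c(p)$, both scans mark exactly the displayed $a_1,\dots,a_n$, so this is the only occurrence of $c(q)$ in $w$. By (1) for $q$, it follows that $b_i^{|g_i|}\in G_i(q)$, and therefore $g_i\in G_i(q)$. □

As in [9], the third letter matters. Over $\{a,b\}$, the erasing patterns $y_0ay_1by_2$ and $y_0aby_2$ have the same language but different middle gaps.

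**3 Characteristic sets and containment.** For a regular pattern $p$, let $S(p)$ be the finite set of strings obtained by replacing each nonerasing variable by a letter, and each erasing variable by a letter or $\varepsilon$. In particular, $S(z)=\Sigma$ for $z\in Z$, and $S(y)=\Sigma\cup\{\varepsilon\}$ for $y\in Y$.

Let $q$ be a regular pattern with symbols $q_1,\dots,q_n$. Then $r\preceq q$ holds exactly when $r$ can be cut into $n$ possibly empty *blocks* such that the $m$-th block equals $q_m$ if $q_m\in\Sigma$, and contains a symbol outside $Y$ if $q_m\in Z$. We call such a cutting a *parse* of $r$.

**Lemma 3.1.** Let $q$ be a regular pattern, $u,v$ patterns, and $x$ a variable. If $uev\preceq q$ for every $e\in S(x)$, then $uxv\preceq q$.

**Proof.** Fix parses of $uav$, $ubv$ and $ucv$ for three distinct letters $a,b,c$. Let the inserted letters lie in blocks $i,j,k$, respectively, and name the letters so that $i\le j\le k$.

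Suppose that $q_i\cdots q_k$ contains no variable. Then $q_i=a$, $q_j=b$ and $q_k=c$, so $q_i\cdots q_k=a\,s\,b\,t\,c$ for some $s,t\in\Sigma^*$. The parses of $ubv$ and $ucv$ show that $u$ ends with both $as$ and $sbt$. Those of $ubv$ and $uav$ show that $v$ begins with both $tc$ and $sbt$. Thus $sbt$ ends with $as$ and begins with $tc$. Its letter in position $|t|+1$ is then both $a$ and $c$, a contradiction.

Hence $q_m$ is a variable for some $m$ with $i\le m\le k$. The blocks of $ucv$ before the $m$-th form a prefix $u'$ of $u$. The blocks of $uav$ after the $m$-th form a suffix $v'$ of $v$. Write $uxv=u'rv'$, so that $r$ contains $x$. Taking $r$ as the $m$-th block gives a parse of $uxv$, unless $q_m\in Z$ and $r\in Y^*$.

In that case $x$ is erasing, so $uv$ also has a parse, whose $m$-th block contains a symbol outside $Y$. If this symbol lies in $u$, take for $u'$ the blocks of $uv$ before the $m$-th instead. If it lies in $v$, take for $v'$ the blocks of $uv$ after the $m$-th instead. Now $r$ contains this symbol, and we have a parse of $uxv$. □

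**Theorem 3.2 (Uemura[9]).** For all regular patterns $p$ and $q$,
$$S(p)\subseteq L(q)\iff L(p)\subseteq L(q)\iff p\preceq q.$$

**Proof.** The implications from right to left hold because substitutions compose and $S(p)\subseteq L(p)$. Assume $S(p)\subseteq L(q)$. We prove $p\preceq q$ by induction on the number of variables of $p$. If there are none, then $p\in L(q)$, as required. Otherwise write $p=uxv$ with $x$ a variable. For each $e\in S(x)$ we have $S(uev)\subseteq S(p)$, so $uev\preceq q$ by induction. Lemma 3.1 gives $p\preceq q$. □

In the terminology of [9], this says that the class of regular patterns is *complete*, and that $S(p)$ is a *characteristic set* of $L(p)$.

**4 Polynomial time learning of regular patterns.** We state the learning criterion and then meet it by means of Lemma 2.1.

**4.1 Identification in the limit.** A learner receives a sequence $w_0,w_1,\dots$ listing exactly the strings of an unknown $L\in\mathcal{RPL}$, repetitions allowed. After $w_t$ it outputs a regular pattern $h_t$. It *identifies* $L$ if, on every such sequence, the $h_t$ are eventually equal to a single pattern generating $L$. It is *consistent* if $w_0,\dots,w_t\in L(h_t)$ always holds. It is *conservative* if $h_t=h_{t-1}$ whenever $w_t\in L(h_{t-1})$.

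The class is *polynomial time inferable from positive examples* if some consistent and conservative learner identifies all its members and computes $h_t$ in time polynomial in the total length of $w_0,\dots,w_t$.

**4.2 The learner.** We use the standard membership test.

**Lemma 4.1.** For a regular pattern $p$, membership of $w$ in $L(p)$ is decidable in time linear in $|w|+|p|$.

**Proof.** If $p$ has no variable, compare it with $w$. Otherwise (1) takes the form $u_0\Sigma^{\ge k_1}u_1\cdots\Sigma^{\ge k_r}u_r$ with $u_j\in\Sigma^*$. Check that $w=u_0w'u_r$ for some $w'$. For $j=1,\dots,r-1$, delete $k_j$ letters from the front of $w'$, and then delete its shortest prefix ending in $u_j$. Accept if all these steps are possible and at least $k_r$ letters remain. Choosing the earliest $u_j$ loses nothing, since the next gap has no upper bound on length.

The algorithm of Knuth, Morris and Pratt[4] searches for the first occurrence of $u_j$ in time linear in $|u_j|$ plus the length of text read. This gives the bound. (Naive search already gives polynomial time, which suffices for Theorem 4.3.) □

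Let $S\subseteq\Sigma^*$ be finite and nonempty. Let $l$ be the least length of a string in $S$, and put $\|S\|=\sum_{w\in S}(|w|+1)$. If $S\subseteq L(p)$, then every gap of $p$ belongs to the list
$$\{\varepsilon\},\ \Sigma^{\ge l},\ \Sigma^{\ge l-1},\ \dots,\ \Sigma^{\ge0}.\tag{2}$$
In this list each gap precedes all those that properly contain it.

**Procedure** MINL($S$)
**begin**
  $s:=\varepsilon$;
  **while** inserting some letter somewhere in $s$ gives a common subsequence of $S$ **do**
    make such an insertion;
  write $s=a_1\cdots a_n$ and set $G_0,\dots,G_n:=\Sigma^{\ge0}$;
  **for** $i=0$ **to** $n$ **do**
    replace $G_i$ by the first gap in (2) that keeps $S\subseteq G_0a_1G_1\cdots a_nG_n$;
  output the pattern $q$ for $G_0a_1G_1\cdots a_nG_n$ described after (1)
**end**

**Lemma 4.2.** MINL($S$) runs in time $O((l+1)^2\|S\|)$, and the language of its output is minimal under inclusion among the members of $\mathcal{RPL}$ containing $S$.

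**Proof.** The first loop ends with a maximal common subsequence $s$ of $S$, since any longer one containing $s$ would supply a further insertion. The inclusion tested in the second loop holds initially and is preserved, because the current $G_i$ is always an admissible choice. Thus $S\subseteq L(q)$.

Let $p$ be regular with $S\subseteq L(p)\subseteq L(q)$. Then $c(p)$ is a common subsequence of $S$, and $s=c(q)\le c(p)$ by Lemma 2.1. Hence $c(p)=s$, and the same lemma gives $G_j(p)\subseteq G_j(q)$ for all $j$. Gaps only shrink during the procedure, so $G_j(p)\subseteq G_j$ throughout. Consequently $G_i(p)$ was an admissible choice at step $i$. By the order of (2), it cannot be a proper subset of the chosen gap $G_i(q)$. All gaps therefore agree, and $L(p)=L(q)$.

Since $|s|\le l$, each loop makes $O((l+1)^2)$ tests. A test in the first loop is a left scan of each string of $S$. In the second loop, the current pattern has at most $l$ constants and nonerasing variables in total, and at most $l+1$ erasing variables. A trial adds at most $l$ symbols. By Lemma 4.1, every test thus takes time $O(\|S\|)$. □

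**Theorem 4.3 (Uemura[9]).** If $\sharp\Sigma\ge3$, then $\mathcal{RPL}$ is polynomial time inferable from positive examples.

**Proof.** Let $h_t=h_{t-1}$ if $t>0$ and $w_t\in L(h_{t-1})$, and otherwise let $h_t=\mathrm{MINL}(\{w_0,\dots,w_t\})$. This learner is consistent and conservative, and its updates take polynomial time by Lemmas 4.1 and 4.2.

Only finitely many members of $\mathcal{RPL}$ contain $w_0$, because a pattern generating $w_0$ has $c(p)\le w_0$ and has $k\le|w_0|$ in every gap $\Sigma^{\ge k}$. An abandoned language misses an example, so by consistency it never returns. The hypotheses therefore settle on some $h=\mathrm{MINL}(S)$, where $S$ is a subset of the target language $L$. By consistency $L(h)$ contains every example, so $S\subseteq L\subseteq L(h)$. Lemma 4.2 gives $L(h)=L$. □
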